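\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ol}{\overline}
\newcommand{\conv}{\operatorname{co}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Reach Control on Simplices with the Fewest Affine Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

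\begin{abstract}
We ask how many affine pieces a feedback needs in order to solve the reach
control problem on a simplex. Suppose first that the possible equilibria in
the simplex form a face. For this case Broucke and Ganness gave a solution on
$p+1$ simplices, where $p$ is the number of reach control indices. We prove
that two affine laws, separated by one hyperplane, suffice whenever the
problem is solvable by open-loop controls whose trajectories cross the exit
facet properly. No trajectory switches more than once. If the pieces must be
simplices, with ties resolved by a fixed priority, then $p+1$ cannot be
lowered, even if the simplices need not meet face to face. The face
hypothesis is essential. For every $q$ we give a system in dimension $4q$ for
which the least number of affine laws is exactly $q+1$, with arbitrary
switching regions allowed. In dimension five, with one input, open-loop
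solvability implies no bound on the number of switches.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the number of pieces needed by a feedback that
solves the \emph{reach control problem} (RCP) on a simplex. In RCP an affine
system must be driven out of a simplex, in finite time, through one
designated facet. The problem goes back to Habets and van Schuppen
\cite{HVS04}, and its solvability by affine feedback was characterized in
\cite{HCS06,RB06}. It is the basic step of a synthesis method in which the
state space is triangulated and a controller is designed on each simplex.

Much of the theory assumes that the possible equilibria in the simplex form a
face. Continuous feedback is then no more powerful than affine feedback
\cite{B10}, and the remaining solvable cases can be handled by discontinuous
piecewise affine feedback \cite{BG} or by time-varying affine feedback
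\cite{AB13}. Other positions of the equilibria are considered in
\cite{SKB14,MOB16,OB17}, where the emphasis is on affine and continuous
feedback. Once a discontinuity is unavoidable, each piece has to be stored
and each switch has to be detected, so it is natural to ask how few will do.

\section{Contributions}

Under the face assumption, Broucke and Ganness \cite{BG} attach to the system
a list of $p$ integers, the \emph{reach control indices}. Their Subdivision
Algorithm solves RCP on a triangulation with $p+1$ simplices, and $p$ can be
as large as half the dimension $n$. Two pieces were known to suffice for
controllable systems with $n-1$ inputs and no possible equilibrium in the
interior of the simplex \cite[Theorem~4.2]{LB}. We know of no earlier lower
bound beyond the failure of a single piece. We prove the following.

\begin{itemize}
\item Under the face assumption, the necessary conditions of \cite{BG} imply
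that RCP is solved by two affine laws and one switching hyperplane, with at
most one switch along any trajectory (Theorem~\ref{thm:two}).
\item Under the same assumption, $p$ is the least number of input directions
in which the feedback must be discontinuous. A solution whose pieces are
simplices, with the priority rule of \cite{BG} on common boundaries, has at
least $p+1$ pieces (Theorem~\ref{thm:lower}).
\item Without the face assumption, $q+1$ laws suffice if an affine law
satisfying the invariance conditions has $q$ extreme equilibria, each on the
exit facet and each with an allowed outward input direction
(Theorem~\ref{thm:general}). This bound is attained for every $q$
(Theorem~\ref{thm:sharp}).
\item Without the face assumption, the number of switches needed is unbounded
among open-loop solvable single-input problems in $\RR^5$
(Theorem~\ref{thm:switch}).
\end{itemize}

The idea behind the first result is as follows. Each index corresponds to a
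group of vertices among which the inputs can redistribute a conserved mass.
In each group there is a vertex from which redistribution carries the state
across the exit facet. The first law collects the mass at these $p$ vertices,
so that its equilibria form the face which they span. A face can be cut off
by one hyperplane, whatever its dimension, and the second law expels the
state from the resulting cap. The device of placing equilibria at selected
vertices comes from the time-varying design of Ashford and Broucke
\cite{AB13}. The laws are assembled in the manner of the patchy feedbacks of
Ancona and Bressan \cite{AnBr99}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:nec} gives an
obstruction to open-loop solvability, and Section~\ref{sec:indices} derives
the facts that we need about the indices. The two-piece feedback is
constructed in Section~\ref{sec:pwa}, and lower bounds follow in
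Section~\ref{sec:lower}. Section~\ref{sec:general} drops the face assumption.
Section~\ref{sec:example} contains an example. Three supporting lemmas are
proved in the Appendix.

\emph{Notation.} We put $I:=\{1,\dots,n\}$ and $s^-:=\max\{-s,0\}$. The
symbols $\succeq$ and $\succ$ denote entrywise inequalities, $e_i$ is the
$i$th coordinate vector, $\supp y:=\{j \mid y_j\neq0\}$, and $\conv$ denotes
the convex hull.

\section{Problem Statement}
\label{sec:problem}

Consider the system
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bu+a,\qquad x\in\RR^n,\quad u\in\RR^m,
\end{equation}
where $B$ has rank $m$ and image $\cB$. After an affine change of
coordinates, any $n$-dimensional simplex has the form
\[
\cS=\{x \mid x\succeq0,\ h\cdot x\le1\},\qquad h\succ0 .
\]
Its vertices are $v_0=0$ and $v_i=e_i/h_i$, and its barycentric coordinates
are $\lambda_0(x)=1-h\cdot x$ and $\lambda_i(x)=h_ix_i$, $i\in I$. The
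\emph{exit facet} is $\cF_0:=\{x\in\cS\mid\lambda_0(x)=0\}$. For $x\in\cS$
let
\[
\cC(x):=\{y\in\RR^n \mid y_j\ge0 \text{ whenever } x_j=0\},
\qquad \cone(\cS):=\cC(v_0).
\]
The possible equilibria form the affine space
$\cO:=\{x\mid Ax+a\in\cB\}$. We put $\cG:=\cS\cap\cO$.

A \emph{law} is an affine map $f:\RR^n\to\RR^m$, and its \emph{field} is
$y(x)=Ax+Bf(x)+a$. The law is \emph{admissible at} $x\in\cS$ if
$y(x)\in\cC(x)$, and \emph{admissible} if this holds throughout $\cS$. A law
can be prescribed freely at the vertices, and by convexity it is admissible
as soon as it is admissible there. These vertex inequalities are the
\emph{invariance conditions}.

A feedback $f:\RR^n\to\RR^m$ \emph{uses $N$ laws} if there are laws
$f^1,\dots,f^N$ with $f(x)\in\{f^1(x),\dots,f^N(x)\}$ for all $x\in\cS$. It
is \emph{piecewise affine} if, in addition, the law is selected by the signs
of finitely many affine functions. Trajectories are Carath\'eodory solutions.
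A trajectory $\phi$ \emph{exits} at time $T\ge0$ if
$\phi([0,T])\subset\cS$, $\phi(T)\in\cF_0$, and $\phi(t)\notin\cS$ on some
interval $(T,T+\gamma)$. It \emph{switches at most $N$ times} if $[0,T]$ can
be divided into at most $N+1$ intervals, on each of which $\phi$ is a
trajectory of one law.

\begin{prob}[RCP \cite{BG}]
Find a feedback $f$ with the following properties.
\begin{enumerate}
\item[(i)] A closed-loop trajectory starts at each point of $\cS$, and every
maximal trajectory starting in $\cS$ exits.
\item[(ii)] $\|Ax+Bf(x)+a\|$ is bounded away from zero on $\cS$.
\item[(iii)] $Ax+Bf(x)+a\in\cC(x)$ for all $x\in\cS$.
\end{enumerate}
\end{prob}

RCP is \emph{solvable by open-loop controls} if each $x\in\cS$ has a
measurable, locally bounded input whose trajectory exits and whose velocity
satisfies (ii) and (iii) at all times in $[0,T]$, with a bound in (ii) that
is independent of $x$.

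These conditions put no restriction on the input after time $T$. A trajectory
could therefore reach the boundary of $\cF_0$ and then be pushed across a
different facet. Such behavior is regarded as pathological in \cite{BG}. We
add the following definition in order to exclude it explicitly.

\begin{defn}
An exit at time $T$ is \emph{proper} if $\lambda_0(\phi(t))<0$ on some
interval $(T,T+\gamma)$ and
$\phi_j(t)^-=o\bigl(|\lambda_0(\phi(t))|\bigr)$ as $t\downarrow T$, for each
$j\in I$.
\end{defn}

Exits under an admissible law are always proper, by the last step in the
proof of Lemma~\ref{lem:patch}, and so are the exits of all the feedbacks
constructed below. The lower bounds on pieces and switches do not use
properness. The following face assumption is in force in
Sections~\ref{sec:indices}--\ref{sec:lower}.

\begin{assum}
\label{as:face}
The set $\cG$ is empty or is a face of $\cS$.
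\end{assum}

\section{Necessary Conditions}
\label{sec:nec}

If RCP is solvable by open-loop controls, then (iii) at time zero shows that
the invariance conditions can be met at every vertex. Hence an admissible law
exists. A second requirement is that no face of possible equilibria traps the
state.

\begin{lem}
\label{lem:trap}
Let $\Delta=\conv\{v_i\mid i\in J\}$ with $\emptyset\ne J\subset I$, or let
$\Delta=\{v_0\}$ and $J=\emptyset$. Let $\cL$ be the direction space of the
affine hull of $\Delta$. Suppose that $\Delta\subset\cO$, and that every
$b\in\cB$ with $b_j\ge0$ for all $j\in I\setminus J$ lies in $\cL$. Then no
trajectory of \eqref{eq:sys} starting in $\Delta$ has a proper exit.
\end{lem}

\section{Reach Control Indices}
\label{sec:indices}

This section gives a short derivation, in the form that we need, of the
structure found in \cite{B10,BG}. If $\cB\cap\cone(\cS)\neq\{0\}$, we put
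$p:=0$. For the rest of the section suppose that
\begin{equation}
\label{eq:H}
\cB\cap\cone(\cS)=\{0\},\qquad v_0\notin\cG .
\end{equation}
Then $\cG=\conv\{v_i\mid i\in\Gamma\}$ for some $\Gamma\subset I$. By
Stiemke's theorem of the alternative, $\cB$ is orthogonal to a vector with
positive entries. Rescaling the coordinates, which changes $h$ but not the
form of $\cS$, we may assume that
\begin{equation}
\label{eq:mass}
\sum_{j\in I} b_j=0\qquad\text{for all } b\in\cB .
\end{equation}

Fix $i\in\Gamma$. A vector in $\cB\cap\cC(v_i)$ is nonnegative off the $i$th
entry and, by \eqref{eq:mass}, nonpositive in that entry. No cancellation
occurs when such vectors are added. We can therefore choose
$b^i\in\cB\cap\cC(v_i)$ whose support contains the support of every vector in
this cone.

Call a nonempty set $J\subset\Gamma$ \emph{closed} if $\supp b^i\subset J$
for all $i\in J$. The minimal closed sets $I_1,\dots,I_p$ are the
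\emph{blocks}; there may be none. They are disjoint, since a nonempty
intersection of closed sets is closed. Put
\[
\Delta_k:=\conv\{v_i\mid i\in I_k\},\qquad
\cB_k:=\Bigl\{y \Bigm| \supp y\subset I_k,\ \sum_j y_j=0\Bigr\}.
\]

\begin{lem}
\label{lem:blocks}
Suppose that Assumption~\ref{as:face} and \eqref{eq:H} hold.
\begin{enumerate}
\item[(a)] If $M\subset\Gamma$ meets every block, then the vectors $b^i$,
$i\in\Gamma\setminus M$, are linearly independent.
\item[(b)] $\cB_k\subset\cB$.
\item[(c)] If $b\in\cB$ and $b_j\ge0$ for all $j\notin I_k$, then
$b\in\cB_k$.
\item[(d)] Every continuous map $y:\Delta_k\to\cB$ with $y(x)\in\cC(x)$ for
all $x$ has a zero.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $\sum_{i\in\Gamma\setminus M}c_ib^i=0$ with $c\ne0$. After a
change of sign, $J:=\{i\mid c_i>0\}$ is nonempty. Adding the entries indexed
by $J$ and using \eqref{eq:mass} gives
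\[
0=-\sum_{i\in J}c_i\sum_{j\notin J}b^i_j
+\sum_{i\in\Gamma\setminus(M\cup J)}c_i\sum_{j\in J}b^i_j .
\]
Every term on the right is nonpositive, so $b^i_j=0$ for $i\in J$ and
$j\notin J$. Thus $J$ is closed and contains a block. This contradicts
$J\cap M=\emptyset$.

(b) The vectors $b^i$, $i\in I_k$, lie in $\cB\cap\cB_k$. By (a), they
include $|I_k|-1=\dim\cB_k$ independent vectors.

(c) Fix $i\in I_k$. Subtract an element of $\cB_k$ from $b$ to obtain a
vector $b'$ that vanishes on $I_k\setminus\{i\}$. By (b),
$b'\in\cB\cap\cC(v_i)$, so $\supp b'\subset\supp b^i\subset I_k$. Hence
$\supp b\subset I_k$, and \eqref{eq:mass} gives $b\in\cB_k$.

(d) By (c), $y$ takes values in $\cB_k$. Use barycentric coordinates to
regard $y$ as a function on the standard simplex $Z\subset\RR^{I_k}$. Then
$y(z)$ lies in the tangent cone to $Z$ at $z$. By Brouwer's theorem, some $z$
is the nearest point of $Z$ to $z+y(z)$. At that point $y(z)$ also lies in
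the normal cone, so $y(z)=0$.
\end{proof}

\begin{rem}
A selection of one vector from each cone $\cB\cap\cC(v_i)$, $i\in\Gamma$,
contains at most $|I_k|-1$ independent vectors from block $k$. By (a), the
largest rank of a selection is therefore $\widehat m=|\Gamma|-p$. The number
of reach control indices is defined in \cite{BG} to be
$|\Gamma|-\widehat m$, so our $p$ agrees with theirs.
\end{rem}

\section{Piecewise Affine Feedback with Two Pieces}
\label{sec:pwa}

We first record a rule for assembling laws. It does not require
Assumption~\ref{as:face}. Let $q\ge0$. For $k=1,\dots,q$, let $P_k$ be a
finite nonempty set of affine functions, and put
\[
\cR_k:=\{x\mid g(x)>0\ \ \forall g\in P_k\},\qquad
\ol\cR_k:=\{x\mid g(x)\ge0\ \ \forall g\in P_k\}.
\]
Let $\sigma(x)$ be the largest $k$ with $x\in\cR_k$, and let $\sigma(x)=0$ if
there is none.

\begin{lem}
\label{lem:patch}
Let $f^0,\dots,f^q$ be laws with the following properties.
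\begin{enumerate}
\item[(a)] The law $f^0$ is admissible, and none of its trajectories stays in
$\cS\setminus\bigcup_k\cR_k$ for all $t\ge0$.
\item[(b)] For $k\ge1$, the law $f^k$ is admissible at all points of $\cS$
near $\ol\cR_k\cap\cS$.
\item[(c)] For $k\ge1$, each $g\in P_k$ has positive derivative along the
field of $f^k$ at every point of $\ol\cR_k\cap\cS$.
\end{enumerate}
Then $f(x):=f^{\sigma(x)}(x)$ solves RCP. All exits are proper, and every
trajectory switches at most $q$ times.
\end{lem}

The two conditions below restate the necessary conditions of \cite{BG}. Note
that a block with one element has $\cB_k=\{0\}$.
\begin{enumerate}
\item[(N1)] An admissible law exists.
\item[(N2)] Either $\cB\cap\cone(\cS)\ne\{0\}$, or \eqref{eq:H} holds and no
$\cB_k$ is orthogonal to $h$.
\end{enumerate}
We can now prove the main result.

\begin{thm}
\label{thm:two}
Under Assumption~\ref{as:face}, the following statements are equivalent.
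\begin{enumerate}
\item RCP is solvable by open-loop controls with proper exits.
\item Conditions \textup{(N1)} and \textup{(N2)} hold.
\item There are admissible laws $f^0,f^1$ and an affine function $g$ such
that
\begin{equation}
\label{eq:two}
f(x)=\begin{cases} f^0(x), & g(x)\le0,\\ f^1(x), & g(x)>0\end{cases}
\end{equation}
solves RCP with proper exits, and every trajectory switches at most once.
\end{enumerate}
When these statements hold, one law suffices if and only if $p=0$.
\end{thm}

\begin{proof}
$(3)\Rightarrow(1)$. Use the inputs generated along the closed-loop
trajectories.

$(1)\Rightarrow(2)$. Condition (N1) was obtained in Section~\ref{sec:nec}.
Suppose that $\cB\cap\cone(\cS)=\{0\}$. Lemma~\ref{lem:trap} with
$\Delta=\{v_0\}$ shows that $v_0\notin\cG$. If $\cB_k$ were orthogonal to
$h$, it would lie in the direction space of $\Delta_k$. By
Lemma~\ref{lem:blocks}(c), Lemma~\ref{lem:trap} would then apply to
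$\Delta_k$, contrary to (1).

$(2)\Rightarrow(3)$. Suppose first that $0\ne b\in\cB\cap\cone(\cS)$. Add a
large multiple of $b$ to the field of an admissible law. The resulting law is
admissible, and its field satisfies $h\cdot y>0$ on $\cS$. Thus
Lemma~\ref{lem:patch} applies with $q=0$.

Now suppose that \eqref{eq:H} holds. By (N2), $h$ is not constant on any
block. Choose $i_k,j_k\in I_k$ with $h_{i_k}<h_{j_k}$, and put
\[
M:=\{i_1,\dots,i_p\},\qquad \cE:=\conv\{v_i\mid i\in M\},\qquad
\beta^k:=e_{j_k}-e_{i_k}.
\]
By Lemma~\ref{lem:blocks}(b), $\beta^k\in\cB\cap\cC(v_{i_k})$.

At a vertex of $\cG$, every vector of $\cB$ is an available velocity. We may
therefore define an admissible law $f^0$ whose field satisfies
\[
y^0(v_i)=0\quad(i\in M),\qquad y^0(v_i)=b^i\quad(i\in\Gamma\setminus M),
\]
with the values at the other vertices supplied by (N1). Every zero of $y^0$
in $\cS$ lies in $\cG$, where
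$y^0(x)=\sum_{i\in\Gamma\setminus M}\lambda_i(x)b^i$. By
Lemma~\ref{lem:blocks}(a), the set of these zeros is exactly $\cE$.

No trajectory of $f^0$ stays forever in a compact convex subset of
$\cS\setminus\cE$. Indeed, the image of such a set under $y^0$ is compact and
convex and omits the origin, so some linear function increases there at a
rate bounded away from zero. If $p=0$, then $\cE=\emptyset$, and
Lemma~\ref{lem:patch} again applies with $q=0$.

Let $p\ge1$. Define the law $f^1$ by its field
\begin{equation}
\label{eq:y1}
y^1(x):=y^0(x)+\sum_{k=1}^p\lambda_{i_k}(x)\,\beta^k .
\end{equation}
It is admissible because $\beta^k\in\cC(v_{i_k})$. Choose $\delta>0$ such
that $(1+\delta)h_{i_k}<h_{j_k}$ for all $k$, and consider the linear
function
\[
\ell(x):=h\cdot x+\delta\sum_{k=1}^p\lambda_{i_k}(x).
\]
It equals $1+\delta$ at the vertices of $\cE$ and is at most $1$ at the other
vertices of $\cS$. Hence its maximum on $\cS$ is attained exactly on $\cE$.
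Moreover,
\[
\ell(\beta^k)=h_{j_k}-(1+\delta)h_{i_k}>0 .
\]
For $x\in\cE$, the vector $y^1(x)$ is a convex combination of the $\beta^k$,
so $\ell(y^1(x))>0$. By compactness there is $c<1+\delta$ such that
$\ell(y^1(x))>0$ for all $x\in\cS$ with $\ell(x)\ge c$.

Put $g:=\ell-c$ and apply Lemma~\ref{lem:patch} with $q=1$ and $P_1=\{g\}$.
We have just verified hypotheses (b) and (c). Hypothesis (a) holds because
$\cS\cap\{g\le0\}$ is compact, convex and disjoint from $\cE$. This proves
(3).

When $p=0$ the construction used one law. When $p\ge1$,
Lemma~\ref{lem:blocks}(d) rules out every continuous feedback.
\end{proof}

\begin{rem}
Both laws satisfy the invariance conditions on all of $\cS$, so an error in
the switching time cannot violate these conditions. The vectors $\beta^k$ may
also be multiplied by any positive constant before $c$ is chosen. The jump in
\eqref{eq:two} can therefore be made arbitrarily small on $\cS$.
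\end{rem}

\section{Lower Bounds}
\label{sec:lower}

The two pieces in Theorem~\ref{thm:two} are polytopes, whereas the pieces in
\cite{BG} are simplices. We show that this difference accounts for the count
$p+1$. A \emph{dissection} of a $d$-simplex is a representation of it as a
finite union of $d$-simplices with disjoint interiors. The pieces need not
meet face to face.

\begin{lem}
\label{lem:dissect}
In a dissection of a $d$-simplex $\Sigma$ into $N$ pieces, each piece
contains all but at most $N-1$ vertices of $\Sigma$.
\end{lem}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $\Pi$ be a piece
that omits $r$ vertices of $\Sigma$.

Suppose that no facet of $\Pi$ lies in the boundary of $\Sigma$. Then each of
its $d+1$ facets meets another piece in a set of dimension $d-1$. Different
facets give different pieces, because the intersection of two pieces lies in
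a hyperplane. Hence $N\ge d+2\ge r+1$.

Suppose instead that $\Pi$ has a facet in the facet $F$ of $\Sigma$ opposite
a vertex $v$. Let $N'$ be the number of pieces having a facet in $F$. These
facets dissect $F$. If $v\in\Pi$, then $\Pi\cap F$ omits $r$ vertices of $F$,
and induction gives $N\ge N'\ge r+1$. If $v\notin\Pi$, induction gives
$N'\ge r$. In this case the $N'$ pieces are pyramids whose bases tile $F$.
Their heights are at most that of $\Sigma$, and the height of $\Pi$ is
strictly smaller. Their total volume is thus less than the volume of
$\Sigma$, so $N\ge N'+1\ge r+1$.
\end{proof}

\begin{thm}
\label{thm:lower}
Suppose that Assumption~\ref{as:face} and \eqref{eq:H} hold, and let $f$ be a
feedback satisfying \textup{(ii)} and \textup{(iii)}.
\begin{enumerate}
\item[(a)] Let $\cS^1,\dots,\cS^N$ be a dissection of $\cS$, with a law
assigned to each piece. Suppose that at each $x\in\cS$ the feedback $f$
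applies the law of the piece of highest index containing $x$. Then
$N\ge p+1$.
\item[(b)] If $f$ is continuous on $\cS$ modulo a subspace $W\subset\RR^m$,
then $\dim W\ge p$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $y(x)=Ax+Bf(x)+a$. By (iii) and Lemma~\ref{lem:blocks}(c), $y$ maps
$\Delta_k$ into $\cB_k$. By (ii) and Lemma~\ref{lem:blocks}(d), its
restriction to $\Delta_k$ is discontinuous.

(a) The feedback is affine on the closed simplex $\cS^N$, so $\cS^N$ contains
no $\Delta_k$. It therefore omits a vertex from each of the $p$ blocks, and
Lemma~\ref{lem:dissect} gives $N\ge p+1$.

(b) The map $y$ is continuous modulo $BW$. If $BW\cap\cB_k=\{0\}$, then its
restriction to $\Delta_k$ would be continuous. Hence $BW$ contains a nonzero
vector from each $\cB_k$, and these $p$ vectors have disjoint supports.
\end{proof}

The priority rule in (a) is the supervisor rule (DS) of \cite{BG}, so the
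Subdivision Algorithm uses the least possible number of simplices in its
class. When (N1) and (N2) hold, the bound in (b) is attained by
\eqref{eq:two}: by \eqref{eq:y1}, the difference $f^1-f^0$ takes values in a
subspace of dimension $p$.

\section{General Equilibrium Sets}
\label{sec:general}

We now drop Assumption~\ref{as:face}. The equilibria of an admissible law
then need not form a face, and we treat the extreme equilibria one at a time.
For one input, the effect of the control on boundary equilibria is studied in
\cite{SKB14} under the name of reach controllability.

\subsection{The number of laws}

\begin{lem}
\label{lem:conv}
Suppose that all equilibria in $\cS$ of an admissible law lie in $\cF_0$.
Then every trajectory of this law that stays in $\cS$ for all $t\ge0$
converges to an equilibrium.
\end{lem}

\begin{thm}
\label{thm:general}
Let $f^0$ be an admissible law whose equilibria in $\cS$ form the polytope
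$\cE=\conv\{z^1,\dots,z^q\}\subset\cF_0$. Suppose that for each $k$ there is
$\beta^k\in\cB\cap\cC(z^k)$ with $h\cdot\beta^k>0$. Then RCP is solved by a
piecewise affine feedback that uses $q+1$ laws, with proper exits and at most
$q$ switches along any trajectory.
\end{thm}

\begin{proof}
Let $J_k:=\supp z^k$. Choose $L,\delta>0$ such that
$\beta^k_j+L\,h\cdot\beta^k>0$ and $\delta<z^k_j/q$ for all $k$ and all
$j\in J_k$. Put
\[
P_k:=\{\,x_j-L\lambda_0(x)-\delta \mid j\in J_k\,\}.
\]
Let $f^k$ have the field $y^0+K\beta^k$, where $y^0$ is the field of $f^0$.
We check the hypotheses of Lemma~\ref{lem:patch}.

By the choice of $L$, each function in $P_k$ increases strictly in the
direction $\beta^k$. Thus (c) holds for large $K$. Near $\ol\cR_k\cap\cS$ we
have $x_j>0$ for $j\in J_k$, while $\beta^k_j\ge0$ for $j\notin J_k$. This
gives (b). A point of $\cE$ is a convex combination with weight at least
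$1/q$ on some $z^k$, so it lies in $\cR_k$. The sets $\cR_k$ are open, so (a)
follows from Lemma~\ref{lem:conv}.
\end{proof}

The law $f^0$ in the proof of Theorem~\ref{thm:two} satisfies these
hypotheses with $q=p$. There the $p$ additional laws could be merged into
one. In general no saving is possible.

\begin{thm}
\label{thm:sharp}
For each $q\ge1$ there is a system with $n=4q$, $m=q$ and $\cG\subset\cF_0$
that has the following properties. RCP is solved by a piecewise affine
feedback using $q+1$ laws, and no feedback using $q$ laws satisfies
\textup{(ii)} and \textup{(iii)}.
\end{thm}

\begin{proof}
Divide the coordinates into $q$ groups $x^k\in\RR^4$, and let $h$ equal
$(2,1,2,1)$ on each group. With $j$ taken modulo $4$, consider
\begin{equation}
\label{eq:cycle}
\dot x^k_j=x^k_{j-1}-x^k_j+(-1)^{j+1}u_k+\lambda_0(x).
\end{equation}
The sum of all the coordinates has derivative $4q\lambda_0(x)$, so
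$\cG\subset\cF_0$. The law $u=0$ is admissible. Its equilibria in $\cS$ form
$\conv\{z^1,\dots,z^q\}$, where $z^k$ equals $\frac16(1,1,1,1)$ on group $k$
and vanishes elsewhere. The $k$th column $\beta^k$ of $B$ lies in $\cC(z^k)$
and satisfies $h\cdot\beta^k=2$. Thus Theorem~\ref{thm:general} applies.

For the lower bound, let $f$ satisfy (ii) and (iii). We claim that
\begin{equation}
\label{eq:forced}
f_k(x)=0\quad\text{if $x\in\cF_0$ and $x^k$ has at most one nonzero entry.}
\end{equation}
Suppose that $x^k_j=0$ for $j\ne r$. By \eqref{eq:cycle}, the derivatives of
$x^k_{r+2}$ and $x^k_{r+3}$ are $u_k$ and $-u_k$, in some order. Both are
nonnegative by (iii), which proves the claim.

Suppose now that $f$ uses the laws $f^1,\dots,f^q$. Form a bipartite graph in
which law $i$ is joined to group $k$ if the component $f^i_k$ is nonzero at
one of the four vertices of $\cS$ belonging to group $k$. Take a maximal
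matching in this graph. For each matched pair $(i,k)$, choose a vertex $w^k$
of group $k$ with $f^i_k(w^k)\ne0$. If some group is unmatched, fix one such
group $l$. Let $\Phi\subset\cF_0$ be the convex hull of the points $w^k$,
together with $z^l$ if $l$ is defined.

By \eqref{eq:forced}, $f_k$ vanishes on $\Phi$ for every group $k$ other than
$l$. For a matched pair $(i,k)$, on the other hand, $f^i_k$ is an affine
function that is not identically zero on $\Phi$. Hence there is a dense
subset $\Phi'$ of $\Phi$ on which $f$ differs from every matched law.

If all groups are matched, then so are all $q$ laws, and this is a
contradiction. Otherwise, let $x\to z^l$ within $\Phi'$. At each such point,
$f(x)=f^i(x)$ for an unmatched law $i$. By maximality, no unmatched law is
joined to $l$. Thus $f^i_l$ vanishes at the four vertices of group $l$, and
hence at $z^l$. It follows that $f_l(x)\to0$, while the other components of
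$f(x)$ are zero. The closed-loop velocity tends to $Az^l+a=0$, contrary to
(ii).
\end{proof}

\subsection{The number of switches}

The bound of one switch fails even in fixed dimension. In the next system, a
damped oscillation has to be pumped many times before the state can reach the
exit facet.

\begin{thm}
\label{thm:switch}
For each $N$ there is a single-input system on a simplex in $\RR^5$ for which
RCP is solvable by open-loop controls with proper exits, but no trajectory
starting at $v_0$ exits with at most $N$ switches, whatever laws are used.
\end{thm}

\begin{proof}
Write $x=(w_1,w_2,z)$ with $z\in\RR^3$, and consider
\[
\dot w_1=1-w_1+u,\qquad \dot w_2=1-w_2-u,\qquad
\dot z=Dz+w_1e_1+w_2e_2,
\]
where $(Dz)_j=z_{j-1}-2z_j$ with indices modulo $3$. The sum $s:=w_1+w_2$
satisfies $\dot s=2-s$. Let $c=(2,1,1)$ and $H(x):=s+c\cdot z$, and take the
simplex $\cS_\alpha:=\{x\succeq0\mid H(x)\le\alpha\}$.

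The matrix $D$ has nonnegative off-diagonal entries, and its eigenvalues are
$-1$ and $(-5\pm\mathrm{i}\sqrt3)/2$. The functions
$\psi_j(\tau):=c\cdot e^{D\tau}e_j$, $j=1,2$, are therefore positive and
integrable on $[0,\infty)$. The vector $e_1-e_2$ lies in the invariant plane
of the complex pair, and $\psi_1(0)\ne\psi_2(0)$. Hence $\psi_1-\psi_2$ is a
nonzero damped sinusoid. Let $\chi$ be the indicator function of
$\{\psi_1>\psi_2\}$, and put
\[
\psi:=\max\{\psi_1,\psi_2\},\qquad \alpha^*:=2+2\int_0^\infty\psi\,d\tau .
\]

We first show that RCP is solvable by open-loop controls when
$0<\alpha<\alpha^*$. Given an initial state, let $\theta(t)\in[0,1]$ be
continuous and piecewise linear, with slopes of modulus at least $1$ and with
$w_1(0)=\theta(0)s(0)$. A right-continuous, piecewise analytic input produces
$w_1=\theta s$ and $w_2=(1-\theta)s$. The trajectory stays in the nonnegative
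orthant, which gives (iii). Since $|2-s|+s\ge2$, the identities
\[
\dot w_1+\dot w_2=2-s,\qquad
(1-\theta)\dot w_1-\theta\dot w_2=s\dot\theta
\]
give (ii) with a uniform bound.

Choose $L$ with $2+2\int_0^L\psi>\alpha$. Take $t_1$ large and, using a small
sawtooth, make $\tau\mapsto\theta(t_1-\tau)$ close to $\chi$ in $L^1[0,L]$.
Because $s(t)\to2$, we obtain
\[
H(x(t_1))\ge s(t_1)+\int_0^L\bigl[\psi_1(\tau)w_1(t_1-\tau)
+\psi_2(\tau)w_2(t_1-\tau)\bigr]\,d\tau>\alpha .
\]
The function $H(x(t))$ is piecewise analytic, so the trajectory exits. The
exit is proper because $x(t)\succeq0$ for all $t$.

It remains to show that more than $N$ switches are needed when $\alpha$ is
close to $\alpha^*$. Otherwise there are $\alpha_\nu\uparrow\alpha^*$ and
trajectories from the origin that exit $\cS_{\alpha_\nu}$ at times $T_\nu$
with at most $N$ switches. Along them, $s(t)=2-2e^{-t}$. Put
$\omega^\nu_j(\tau):=w_j(T_\nu-\tau)$, extended by zero for $\tau>T_\nu$.
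Variation of constants gives
\[
\alpha^*-\alpha_\nu=2e^{-T_\nu}+\int_0^\infty
\bigl[\psi\,(2-\omega^\nu_1-\omega^\nu_2)+(\psi-\psi_1)\,\omega^\nu_1
+(\psi-\psi_2)\,\omega^\nu_2\bigr]\,d\tau .
\]
All terms on the right are nonnegative, $0\le\omega^\nu_j\le2$, and
$\psi_1\ne\psi_2$ almost everywhere. Hence $T_\nu\to\infty$, and
$\omega^\nu_1\to2\chi$ in $L^1$ on bounded intervals.

Take $N+1$ disjoint bounded open intervals in $(0,\infty)$, each containing a
jump of $\chi$. Along a subsequence, one of them, say $U$, has the property
that $T_\nu-U$ contains no switching time. Under a single law the vector
$(x,1)$ solves a linear system of order six. Thus
$Q_\nu(d/d\tau)\,\omega^\nu_1=0$ on $U$, for some polynomial $Q_\nu$ of
degree six. Normalize the coefficient vectors of the $Q_\nu$ to have length
one, and pass to a subsequence with limit $Q\ne0$. Then
$Q(d/d\tau)\,\chi=0$ on $U$ in the sense of distributions. Every
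distributional solution of this equation is smooth, but $\chi$ has a jump in
$U$. This contradiction completes the proof.
\end{proof}

\section{Example}
\label{sec:example}

On the standard simplex in $\RR^{2p}$, where $h=(1,\dots,1)$, consider
\[
\dot x_{2k-1}=3\lambda_0(x)-2u_k,\qquad \dot x_{2k}=u_k,\qquad k=1,\dots,p .
\]
Here $\cG=\cF_0$, and the blocks are the pairs $\{2k-1,2k\}$. For $p=2$ this
is the second example of \cite{BG}, after its inputs are written as
$(u_2+2x_4-1,\ u_1+2x_4-1)$. It is solved there on three simplices.

Let $X:=\sum_kx_{2k-1}$, $Y:=\sum_kx_{2k}$ and $g:=6X+9Y-8$, and define
\[
u_k=\begin{cases} x_{2k-1}, & g(x)\le0,\\
x_{2k-1}-x_{2k}, & g(x)>0 .\end{cases}
\]
Both laws are admissible. The equilibria of the first law in $\cS$ have $X=0$
and $Y=1$, so they avoid the compact convex set $\cS\cap\{g\le0\}$. On
$\cS\cap\{g\ge0\}$ we have $Y\ge2/3$ and $X\le1/3$, so the second law gives
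\[
\dot g=18p\,\lambda_0+3(Y-X)\ge1 .
\]
By Lemma~\ref{lem:patch}, this feedback solves RCP for every $p$, with at
most one switch. By Theorem~\ref{thm:lower}, a solution on simplices with the
priority rule needs at least $n/2+1$ pieces.

\section{Conclusion}

When the possible equilibria form a face, every reach control problem that is
solvable by open-loop controls with proper exits can be solved with two
affine laws and one switch. The number of reach control indices then measures
two other costs: the number of discontinuous input directions, and the number
of simplicial pieces under a priority rule. Without the face assumption, the
number of laws can grow linearly with the dimension, and the number of
switches is unbounded in dimension five. We have not determined whether the
number of laws can always be bounded in terms of the dimension, or whether
Theorem~\ref{thm:lower}(a) survives without the priority rule.

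\section{Appendix}

Throughout, $K$ denotes a positive constant that may change from one
occurrence to the next.

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
The function $b\mapsto\sum_{j\notin J}b_j^-$ is well defined on the quotient
$\cB/(\cB\cap\cL)$, since vectors of $\cL$ vanish outside $J$. It is
continuous and positively homogeneous there, and by hypothesis it vanishes
only at the origin. Therefore
\begin{equation}
\label{eq:cone}
\dist(b,\cL)\le K\sum_{j\notin J}b_j^-,\qquad b\in\cB .
\end{equation}

Suppose that $\phi$ starts in $\Delta$ and exits properly at time $T$. Let
$d(t)$ be the distance from $\phi(t)$ to the affine hull of $\Delta$. This
hull lies in $\cO$, so $\dist(\dot\phi(t),\cB)\le Kd(t)$. Thus
$\phi(t)-\phi(0)$ is within $K\int_0^td$ of a vector of $\cB$. Since
$\phi_j(0)=0$ for $j\notin J$, inequality \eqref{eq:cone} yields
\begin{equation}
\label{eq:gron}
d(t)\le K\sum_{j\in I}\phi_j(t)^-+K\int_0^td(\tau)\,d\tau .
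\end{equation}
The sum vanishes on $[0,T]$, so $d=0$ there by Gronwall's inequality. If
$\Delta=\{v_0\}$, this contradicts $\phi(T)\in\cF_0$.

Otherwise $\Delta\subset\cF_0$, and $|\lambda_0(\phi(t))|\le Kd(t)$. By
properness, the first term on the right of \eqref{eq:gron} is at most
$d(t)/2$ shortly after $T$. Gronwall's inequality now gives $d=0$, and hence
$\lambda_0(\phi(t))=0$, shortly after $T$. This contradicts properness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Condition (iii) follows from (a) and (b). By (a) and (c), the field of $f^0$
has no zero on the compact set $\cS\setminus\bigcup_k\cR_k$, and the field of
$f^k$ has none on $\ol\cR_k\cap\cS$. This gives (ii). To prove (i), choose an
open set $U\supset\cS$ such that (c) holds on $\ol\cR_k\cap U$ for every $k$.

Given $x\in U$, let $k$ be the largest index with $x\in\ol\cR_k$, or $k=0$ if
there is none. By (c), the trajectory of $f^k$ from $x$ has $\sigma=k$ for
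small $t>0$. Thus a closed-loop trajectory starts at every point of $U$.

Next, $\sigma$ is nondecreasing along any closed-loop trajectory in $U$. To
see this, suppose that its maximum on an interval $[t_1,t_2]$ is $k\ge1$. On
this interval, $f^k$ is applied whenever the state is in $\cR_k$, and all
functions of $P_k$ then increase. Hence the state cannot leave $\cR_k$, and
the maximum is attained at $t_2$. Consequently a trajectory in $U$ consists
of at most $q+1$ arcs of single laws.

Let $\phi$ be a maximal trajectory starting in $\cS$. If it stayed in $\cS$
for all $t\ge0$, its last arc would either contradict (a) or make a function
of some $P_k$ unbounded on $\cS$. It cannot terminate in $\cS$ in finite time
either, because its velocity is bounded there and it could be continued from
its limit point. Hence $\phi$ leaves $\cS$. Let
$T:=\sup\{t\mid\phi([0,t])\subset\cS\}$. Shortly after $T$, the trajectory
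follows a single law, which is admissible at all points of $\cS$ near
$\phi(T)$.

It remains to show that $\phi$ has a proper exit at $T$. Put
\[
\eta(t):=\sum_{j\in I}\phi_j(t)^-,\qquad \rho(t):=\lambda_0(\phi(t))^- .
\]
Replace the negative barycentric coordinates of $\phi(t)$ by zero and
renormalize. This gives a point of $\cS$ within $K(\eta+\rho)$ of $\phi(t)$,
whose $j$th coordinate vanishes whenever $\phi_j(t)<0$. Admissibility at that
point gives $\dot\phi_j\ge-K(\eta+\rho)$ for such $j$. Hence
$\dot\eta\le K(\eta+\rho)$ almost everywhere shortly after $T$, and
\[
\eta(t)\le K\int_T^t\rho(\tau)\,d\tau .
\]
By the definition of $T$, the function $\rho$ therefore cannot vanish
identically on a right neighborhood of $T$. The arc is analytic and
$\lambda_0(\phi(T))\ge0$, so $\lambda_0(\phi(t))\sim-c(t-T)^r$ for some $c>0$
and some integer $r\ge1$. Then $\phi(T)\in\cF_0$ and
$\eta(t)=O((t-T)^{r+1})$, as required.
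\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Let $y$ be the field of the law. A bounded solution of an affine differential
equation has the form $\phi(t)=z(t)+o(1)$ as $t\to\infty$, where $z$ is a
solution and a trigonometric polynomial. The mean value $\ol z$ of $z$ is an
equilibrium. By almost periodicity, every value of $z$ is a limit point of
$\phi$. Thus $z(t)$ and $\ol z$ lie in $\cS$, and so $\ol z\in\cF_0$.

A nonnegative trigonometric polynomial with mean zero vanishes identically.
Applying this to the barycentric coordinates shows that $z(t)$ lies in
$\conv\{v_i\mid i\in J\}$, where $J:=\supp\ol z$. The ratios
$\zeta_j:=z_j/\ol z_j$, $j\in J$, therefore satisfy
\[
\dot\zeta=Q\zeta,\qquad Q_{ji}:=\lambda_i(\ol z)\,y_j(v_i)/\ol z_j .
\]
The off-diagonal entries of $Q$ are nonnegative by admissibility, and its row
sums are zero because $y(\ol z)=0$. By Gershgorin's theorem, $Q$ has no
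nonzero eigenvalue on the imaginary axis. Hence $z\equiv\ol z$, and
$\phi(t)\to\ol z$.
\end{proof}

\end{document}
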